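\documentclass[11pt]{article}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{mydef}{Definition}
\newtheorem{fact}{Fact}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{The Hashing Exponent Is Optimal up to a Constant\\ for Multiway Set Similarity Search}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Hashing separates set similarity $b_1$ from set similarity $b_2$ at a cost governed by the exponent $\rho=\log b_1/\log b_2$. The known evidence that this exponent is necessary concerns either restricted classes of algorithms or thresholds with $\rho$ close to one. We show that for multiway search it is necessary for all algorithms and all thresholds, up to a constant factor. The task is to choose one set from each of $k$ tables of $n$ sets so that the chosen sets and a query have large joint resemblance, overlap or containment. Minwise hashing and a multiway form of asymmetric minwise hashing solve it with time exponent $1+\rho k$. Under the Exponential Time Hypothesis (ETH), every algorithm has time exponent at least $\gamma(1+\rho k)$, where $\gamma>0$ depends on none of $k$, $b_1$, $b_2$. This holds in a universe of size $O(\log n)$, and it is false with $\gamma=1$. The main new tool is an agreement theorem whose cost is linear in the gap it creates. It also shows, under ETH, that approximating a $k$-variable binary constraint satisfaction problem within a factor $\kappa$ takes time $n^{\Omega(k/\kappa)}$.
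\end{abstract}

\section{Introduction}

Record linkage often involves many databases at once. A business may be listed in a number of directories, and we would like to pick one listing from each so that all of them confirm a given description. Minwise hashing (minhash)~\cite{Broder} suits this task, because several sets receive the same hash value with probability equal to the size of their intersection divided by the size of their union. Shrivastava and Li used this property for 3-way resemblance search~\cite{SL13}. They later introduced asymmetric minwise hashing~\cite{SL14}, which indexes pairwise overlap in place of resemblance, and they suggested extending it to three or more sets. In both papers, as in locality sensitive hashing generally~\cite{IM}, a scheme is judged by its exponent $\rho$. We ask whether this exponent belongs to hashing or to the search problem itself.

\subsection{Multiway Resemblance, Overlap, and Containment}

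Take the query \{blue, harbor, seafood, grill\} and two directories:
\begin{itemize}
\item[(i)] one with the listings \{blue, harbor, seafood\} and \{seafood, grill\};
\item[(ii)] one with the listing \{seafood, grill, boston\}.
\end{itemize}
The first listing in (i) is the better match for the query. Together with (ii), however, it confirms one query word, while the second listing confirms two. The directories therefore cannot be searched separately.

For a nonempty query $q$ and records $x_1,\dots,x_k$, all subsets of $[D]=\{1,\dots,D\}$, write $a=|q\cap x_1\cap\dots\cap x_k|$. Let $M\le D$ be a given bound on the sizes of the query and the records. We consider \emph{resemblance}, \emph{overlap} and \emph{containment}:
\begin{equation}\label{eq:measures}
\mathcal R=\frac{a}{|q\cup x_1\cup\dots\cup x_k|},\qquad
\mathcal B=\frac{a}{M},\qquad
\mathcal J_C=\frac{a}{|q|}.
\end{equation}
For $k=1$ these are the measures studied in~\cite{SL14}. When $q=[D]$, all three equal $a/D$.

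\subsection{Multiway Similarity Search}

\begin{mydef}
Fix one of the measures in~\eqref{eq:measures}, an integer $k\ge1$, and thresholds $0<b_2<b_1<1$. The input consists of a query $q$ and tables $\mathcal C_1,\dots,\mathcal C_k$, each a list of at most $n$ records. If some tuple in $\mathcal C_1\times\dots\times\mathcal C_k$ has similarity at least $b_1$, an algorithm must return a tuple of similarity greater than $b_2$, with probability at least $2/3$. The \emph{time exponent} $\alpha(k,b_1,b_2)$ is the infimum of the $\alpha$ for which this can be done in time $n^{\alpha}D^{O(1)}$.
\end{mydef}

Throughout, $\rho=\log b_1/\log b_2$. Constant factors in running times and in the universe size, and the degree of $D^{O(1)}$, may depend on $k,b_1,b_2$. A lower bound on $\alpha$ also applies to the preprocessing time plus the query time of any index.

\subsection{Shortcomings of Known Lower Bounds}

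One line of work proves sharp bounds on hashing and filtering schemes~\cite{OWZ,CP,AK}. In particular, Christiani and Pagh~\cite{CP} attain the exponent $\rho$ for pairs of sets and prove it essentially optimal among data-independent schemes of their kind. Such bounds do not apply to general algorithms.

A second line proves conditional hardness for general algorithms, both for pairs~\cite{APRS,ARW,Chen,PST} and for $k$-tuples~\cite{Lin,KLM,BKN}. There the thresholds are dictated by the reduction, and $\rho$ is close to one. These results show that hashing cannot be improved much where it saves almost nothing. They leave open whether a much faster algorithm exists at thresholds such as $0.99$ and $0.5$, where hashing is useful.

The closest work is in parameterized complexity. Manurangsi~\cite{Man20}, building on~\cite{CCK,DM}, proved an $n^{\Omega(k)}$ bound for Label Cover with any fixed gap. It assumes the stronger hypothesis Gap-ETH, and the constant in its exponent depends on the gap. Under ETH, the bounds known for a constant gap are $n^{k^{1-o(1)}}$~\cite{GLRSW} and $n^{k/\mathrm{polylog}\,k}$~\cite{BKM}. To match hashing, the exponent must be linear in both $k$ and the reciprocal of the gap.

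\subsection{Our Contributions}

We determine the time exponent up to one constant factor, for all parameters at once.

\begin{theorem}\label{thm:main}
Assume ETH. There is a constant $\gamma>0$ such that, for each measure in~\eqref{eq:measures}, every $k\ge1$ and all $0<b_2<b_1<1$,
\[
\gamma\,(1+\rho k)\ \le\ \alpha(k,b_1,b_2)\ \le\ 1+\rho k .
\]
The upper bound is unconditional. The lower bound holds already for $q=[D]$ and $D=O(\log n)$.
\end{theorem}

Thus data-dependent hashing, matrix multiplication and any other technique can improve the exponent of minhash by at most a fixed factor. Some loss is unavoidable: Section~\ref{sec:greedy} shows that the theorem fails for $\gamma>1/e$. The lower bound is informative when $\rho k$ exceeds a large constant, and it says nothing new about $k=1$.

The upper bound (Section~\ref{sec:alsh}) is a short combination of known ideas. The lower bound has two parts.

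Section~\ref{sec:cube} turns a formula with $m$ clauses into a consistency problem with a constant gap. The problem has arbitrarily many parts, whose labels have total length $O(m)$ with an absolute constant. Tensor products of algebraic geometry codes were used for linear-length proofs in~\cite{BKKMS}, and vector-valued encodings with interpolated constraints appear in~\cite{GLRSW}. Our analysis of intersecting planes follows~\cite{RS,BS,Vid}.

Section~\ref{sec:amplify} increases the gap to $\Omega(r)$ while increasing the total length by a factor of only $O(r)$. We distribute the parts among $k$ players and compare groups of players on the data they share, as in~\cite{DM,Man20}. The analysis is new, and it is the source of the linear dependence on $\rho$. It tracks the number of distinct answers in a growing random group of players. Section~\ref{sec:csp} gives its consequences for parameterized approximation.

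\section{Background}

\subsection{Bucketing with Multiway Collisions}

Minhash draws a uniform permutation $\pi$ of the universe and maps $x$ to $\min\pi(x)$. The query and $k$ records all collide with probability exactly $\mathcal R$. The following is the usual bucketing argument~\cite{IM,SL13}.

\begin{fact}\label{fact:bucket}
Let $(h_0,\dots,h_k)$ be random functions that can be sampled and evaluated in time $D^{O(1)}$. Suppose that the event $h_0(q)=h_1(x_1)=\dots=h_k(x_k)$ has probability at least $p_1>0$ when the similarity is at least $b_1$, and at most $p_2\in(0,1)$ when it is at most $b_2$. Put $\rho'=\log p_1/\log p_2$. Then there is an index with preprocessing time $n^{1+\rho'k+o(1)}D^{O(1)}$ and query time $n^{\rho'k+o(1)}D^{O(1)}$.
\end{fact}

\begin{proof}
Concatenate $K=\lceil k\log n/\log(1/p_2)\rceil$ independent hashes and sort each table into buckets. Repeat this independently $L=\lceil2p_1^{-K}\rceil$ times. In each repetition the query scans the product of its $k$ buckets, and it stops at the first tuple of similarity greater than $b_2$. The expected number of other tuples in a repetition is at most $n^kp_2^K\le1$. A given tuple of similarity at least $b_1$ is absent from all repetitions with probability at most $e^{-2}$. Giving up after $10L$ rejected tuples adds at most $1/10$ to the failure probability.
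\end{proof}

\subsection{The Exponential Time Hypothesis}

We use ETH~\cite{IP} for randomized algorithms. By the sparsification lemma~\cite{IPZ}, it is equivalent to the following statement.

\begin{mydef}[ETH]
There is a $\beta>0$ such that no bounded-error algorithm decides satisfiability of 3-CNF formulas with $m$ clauses in time $O(2^{\beta m})$.
\end{mydef}

Our reductions are deterministic, so deterministic ETH suffices to rule out deterministic algorithms.

\subsection{Error-Correcting Codes}

\begin{fact}\label{fact:ag}
Let $\F$ be the field with $2^{10}$ elements. For infinitely many $N$ there are linear spaces $V\subseteq V'\subseteq\F^N$ such that:
\begin{itemize}
\item[(a)] $V$ contains the all-ones vector, and $\dim V\ge N/12$;
\item[(b)] the coordinatewise product of any four vectors of $V$ lies in $V'$;
\item[(c)] every nonzero vector of $V'$ has at most $N/2$ zero coordinates.
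\end{itemize}
\end{fact}

\begin{proof}
Garcia and Stichtenoth~\cite{GS} construct curves over $\F$ of unbounded genus for which the number of rational points divided by the genus tends to $31$. Take one with $N+1$ rational points and genus at most $N/24$. Fix a rational point $P$ and put $d=\lfloor N/8\rfloor$. Let $V$ and $V'$ consist of the evaluations, at the other $N$ points, of the Riemann--Roch spaces $L(dP)$ and $L(4dP)$. A nonzero function in $L(4dP)$ has at most $4d\le N/2$ zeros. This gives (c) and shows that evaluation is injective. Pole orders add under multiplication, which gives (b). Riemann's inequality gives $\dim V\ge d+1-N/24\ge N/12$.
\end{proof}

For linear codes $U_1,U_2,U_3$, the tensor product $U_1\otimes U_2\otimes U_3$ consists of the three-dimensional arrays in which every line in direction $i$ belongs to $U_i$. We also need a code of large distance.

\begin{fact}[\cite{ABNNR}]\label{fact:code}
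For every $\eta>0$ there is an integer $B$ and a polynomial-time computable family of maps $\mathrm{Enc}:\{0,1\}^{\lambda}\to[B]^{\ell}$, with $\ell=O_\eta(\lambda)$, such that the encodings of two distinct strings agree in at most $\eta\ell$ positions.
\end{fact}

The statement remains true when $B$ is increased.

\section{Asymmetric Minwise Hashing for Multiway Overlap}\label{sec:alsh}

The transformation of~\cite{SL14} pads a set with dummy elements until it has size $M$. Give the query and each table a separate block of $M$ dummy elements, and call the resulting maps $P_0,\dots,P_k$. They leave the intersection size $a$ unchanged. For $k=1$, minhash on the padded sets collides with probability $a/(2M-a)$. For $k=2$ the probability is
\[
\frac{a}{3M-|q\cap x_1|-|q\cap x_2|-|x_1\cap x_2|+a},
\]
which depends on the pairwise overlaps as well as on $a$.

We suppress this dependence by hashing sequences of elements, which is the idea behind the Chosen Path scheme~\cite{CP}. Fix an integer $t$, and let $h_j(x)$ be the minhash of the Cartesian power $P_j(x)^t$, with the same permutation for all $j$. The $k+1$ powers have an intersection of size $a^t$ and a union of size between $M^t$ and $(k+1)M^t$. Hence
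\[
\frac{\mathcal B^t}{k+1}\ \le\ \Pr\big[h_0(q)=h_1(x_1)=\dots=h_k(x_k)\big]\ \le\ \mathcal B^t .
\]
Fact~\ref{fact:bucket} applies with $\rho'=\rho+\log(k+1)/(t\log(1/b_2))$, and $t$ may be any constant. For resemblance it applies to plain minhash with $\rho'=\rho$. This proves the following.

\begin{theorem}\label{thm:upper}
For resemblance and for overlap, and for every $\varepsilon>0$, there is an index with preprocessing time $n^{1+\rho k+\varepsilon}D^{O(1)}$ and query time $n^{\rho k+\varepsilon}D^{O(1)}$.
\end{theorem}

When the query is given together with the tables, replacing each record $x$ by $x\cap q$ turns containment into resemblance. So $\alpha\le1+\rho k$ for all three measures.

\section{A Construction of Hard Instances with a Constant Gap}\label{sec:cube}

Fix $N,V,V'$ as in Fact~\ref{fact:ag}, and put $g=\dim V$. Choose $H\subseteq[N]$ of size $g$ such that restriction to $H$ maps $V$ bijectively onto $\F^H$. For $z\in H$, let $\delta_z\in V$ equal $1$ at $z$ and $0$ on the rest of $H$. These objects are constants of the reduction. Let $\psi$ be a 3-CNF formula with $m$ clauses, where $m$ is sufficiently large in terms of $N$.

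\subsection{Laying Out a Formula on a Cube}

Put $w=\lceil7m/g^3\rceil$, and give each point of $H^3$ a supply of $w$ registers that hold elements of $\F$. We express $\psi$ by equations that each involve a single axis-parallel plane.

Distribute the clauses evenly over the indices $z\in H$. For a variable of $\psi$, let $z_1,\dots,z_p$ be the distinct indices at which it occurs. Create one \emph{wire} from $z_i$ to $z_{i+1}$ for each $i\le p$, where $z_{p+1}=z_1$. Each index is the start of at most $3\lceil m/g\rceil$ wires and the end of at most that many.

For each ordered pair $(z,z')$, distribute the wires from $z$ to $z'$ evenly over the pairs $(y_2,y_3)\in H^2$. Such a wire receives its own start register at $(z,y_2,y_3)$ and its own end register at $(z',y_2,y_3)$. Each point uses at most $6\lceil m/g\rceil/g^2+2g\le w$ registers. We impose the following equations.
\begin{itemize}
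\item In the plane $y_1=z$, each variable occurring at $z$ has one start register and one end register. We require them to be equal. For each clause at $z$, we require a product of at most three factors to vanish. A positive literal contributes $1-\xi$ and a negative literal contributes $\xi$, where $\xi$ is the start register of its variable in this plane.
\item In the plane $y_2=z$, we require the two registers of each wire in this plane to be equal.
\end{itemize}
A satisfying assignment solves these equations. Conversely, in a solution all registers of a variable hold the same value. Setting the variable to true exactly when that value is $1$ satisfies $\psi$.

Each plane has at most $g^2w$ equations. For an array $X$ with entries in $\F^w$, write $X[i,z]\in\F^{H^2\times[w]}$ for its restriction to the points with $y_i=z$ whose other two coordinates lie in $H$. After adding trivial equations, we have polynomial maps
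\[
F_{i,z}:\F^{H^2\times[w]}\to\F^{H^2\times[w]}\qquad(i\in\{1,2\},\ z\in H)
\]
of degree at most three, such that $\psi$ is satisfiable if and only if some $X:H^3\to\F^w$ satisfies
\begin{equation}\label{eq:system}
F_{i,z}(X[i,z])=0\qquad\text{for all } i\in\{1,2\},\ z\in H .
\end{equation}

\subsection{Encoding the Cube}

Extend the maps to all $z\in[N]$ by $F_{i,z}=\sum_{z'\in H}\delta_{z'}(z)F_{i,z'}$. Parts (a) and (b) of Fact~\ref{fact:ag} give the following property.
\begin{equation}\label{eq:degree}
\text{If } X\in(V\otimes V\otimes V)^w,\text{ then each entry of } z\mapsto F_{i,z}(X[i,z]) \text{ is a vector of } V'.
\end{equation}
Let $W$ be the space of vectors in $V'$ that vanish on $H$. A \emph{codeword} is a triple of arrays on $[N]^3$,
\[
X\in(V\otimes V\otimes V)^w,\qquad E_1\in(W\otimes V\otimes V)^w,\qquad E_2\in(V\otimes W\otimes V)^w .
\]
This prescribes one code, $V$ or $W$, for each of the $3w$ scalar components and each direction.

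From now on, planes and lines are the axis-parallel ones in $[N]^3$. A \emph{label} for the plane $y_i=z$ assigns values of $(X,E_1,E_2)$ to its points, subject to two conditions. First, every component on every line of the plane belongs to its prescribed code. Second, if $i\in\{1,2\}$, then
\begin{equation}\label{eq:local}
E_i[i,z]=F_{i,z}(X[i,z]).
\end{equation}
Labels can be recognized in time $m^{O(1)}$. Since $w\le8m/g^3$ and $g\ge N/12$, a label has
\begin{equation}\label{eq:length}
30wN^2\le Am/N\ \text{ bits},\qquad A=2^{19}.
\end{equation}

There are $3N^2$ pairs of nonparallel planes, and each pair meets in a line. Suppose that some of the planes have been given labels. A pair is \emph{broken} if one of its planes has no label, or if the two labels differ on the common line.

\begin{theorem}\label{thm:cube}
If $\psi$ is satisfiable, then some labeling has no broken pair. If $\psi$ is unsatisfiable, then every partial labeling breaks at least a $1/48$ fraction of the pairs.
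\end{theorem}

\begin{proof}
Let $X$ solve~\eqref{eq:system}, and extend it to $(V\otimes V\otimes V)^w$. Define $E_i[i,z]$ for all $z\in[N]$ by~\eqref{eq:local}. By~\eqref{eq:system} and~\eqref{eq:degree}, each entry lies in $W$ as a function of $z$. Extend $E_i$ in the other two directions using the basis $(\delta_z)$. The result is a codeword, and its restrictions to the planes are labels with no broken pair.

Now suppose that fewer than $N^2/16$ pairs are broken. Call a plane \emph{good} if it lies in fewer than $N/4$ broken pairs. Good planes have labels, and fewer than $N/2$ planes are not good. So the set $G_i\subseteq[N]$ that indexes the good planes in direction $i$ has more than $N/2$ elements. By Fact~\ref{fact:ag}(c), a vector of $V'$ is determined by its restriction to $G_i$.

Two nonparallel good planes $u,v$ agree on their common line. Otherwise, by Fact~\ref{fact:ag}(c), they differ at $N/2$ or more of its points. The third plane through each such point forms a broken pair with $u$ or with $v$. These third planes are distinct, so one of $u,v$ is not good.

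The good planes therefore define a single array on $G_1\times G_2\times G_3$. Each of its components lies in the tensor product of the prescribed codes restricted to $G_1,G_2,G_3$. Applying the linear extension maps in the three directions gives a codeword $(X,E_1,E_2)$. On a good plane, this codeword and the label agree on a product of two of the sets $G_i$. Extending along one direction and then the other shows that they agree on the whole plane.

Thus the codeword satisfies~\eqref{eq:local} for $i\in\{1,2\}$ and all $z\in G_i$. By~\eqref{eq:degree}, the entries on both sides are vectors of $V'$ as functions of $z$. Hence~\eqref{eq:local} holds for every $z\in[N]$. For $z\in H$ its left side is zero, so~\eqref{eq:system} holds and $\psi$ is satisfiable.
\end{proof}

\subsection{Shortcomings}

We could make a table from each plane and measure a tuple of labels by the number of distinct values that it gives to a line. But a line lies in only two planes, so this number is never more than two. To reach a prescribed $\rho$, we need it to be of order $1/\rho$. Cartesian powers of the sets do not help, because they leave $\rho$ unchanged. Parallel repetition does not help either, because it raises the number of tables to a power.

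\section{From a Constant Gap to All Thresholds}\label{sec:amplify}

\subsection{Players and Views}

Fix integers $k,r\ge1$. There are $k$ players, one for each table. Let $j_1,j_2,\dots$ be independent uniform elements of $[k]$, and let $R_s=\{j_1,\dots,j_s\}$.

A \emph{type} is a sequence of players whose length $s$ satisfies $r\le s\le2r-1$. Let $\mathcal P$ be the distribution that gives such a type probability $1/(rk^s)$. Use the construction of Section~\ref{sec:cube} with $N\ge rk^{2r}$. In each direction, assign types to the $N$ planes so that each type $\sigma$ is used at most
\begin{equation}\label{eq:types}
\lceil N\mathcal P(\sigma)\rceil\le2N\mathcal P(\sigma)
\end{equation}
times. The players occurring in the type of a plane $u$ form its set of \emph{owners} $O_u$.

A \emph{strategy} for a player consists of labels for the planes that the player owns, with no broken pair among them. A player occurs in a type drawn from $\mathcal P$ with probability at most $2r/k$, and so owns at most $12Nr/k$ planes. By~\eqref{eq:length}, a strategy has at most
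\begin{equation}\label{eq:strategy}
12A\,rm/k\ \text{ bits}.
\end{equation}
This bound does not involve $N$, which is why we can afford so many planes.

A player \emph{knows} a line if the player owns a plane that contains it. A strategy assigns values to every known line. For a group $R\subseteq[k]$ and $j\in R$, the \emph{view} of $j$ in $R$ lists, in a fixed order, the values that $j$ assigns to the lines known to every member of $R$. Once strategies are fixed, write $j\sim_Rl$ if $j$ and $l$ have the same view in $R$. Let $\phi(R)$ be the number of classes of this equivalence relation, with $\phi(\emptyset)=0$. A larger group has fewer lines in common, so
\begin{equation}\label{eq:monotone}
j\sim_Rl\ \text{ and }\ R\subseteq R'\quad\Longrightarrow\quad j\sim_{R'}l .
\end{equation}

The \emph{test distribution} $\mathcal T$ is the law of $R_s$ when $s$ is uniform on $\{r+1,\dots,4r\}$. If $\psi$ is satisfiable, Theorem~\ref{thm:cube} gives strategies with $\phi(R)=1$ for every nonempty $R$.

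\subsection{Counting Distinct Views}

A test contains at most $4r$ players. We show that if $\psi$ is unsatisfiable, then a test has $\Omega(r)$ distinct views on average. Adding a player to a group can create a class and can merge classes. If there are few classes, creations are rare, and then merges must be rare too. A player who rarely does either can be used to select consistent labels for almost the whole cube.

\begin{theorem}\label{thm:views}
Suppose that $\psi$ is unsatisfiable. Let $S\subseteq[k]$ be nonempty, and fix any strategies for the players in $S$. Then
\[
\Phi:=\E_{R\sim\mathcal T}\,\phi(R\cap S)\ \ge\ \frac{r}{1728}\cdot\frac{|S|}{k}.
\]
\end{theorem}

\begin{proof}
Put $\omega=|S|/k$ and $\phi_s=\E\,\phi(R_s\cap S)$, so that $\sum_{s=r+1}^{4r}\phi_s=3r\Phi$. Write $R+j$ for $R\cup\{j\}$. For $R\subseteq S$ and $j\in S$, we say that
\begin{itemize}
\item $j$ is \emph{new} for $R$ if no $l\in R$ has $l\sim_{R+j}j$;
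\item $j$ \emph{merges} $R$ if some $l,l'\in R$ have $l\not\sim_Rl'$ and $l\sim_{R+j}l'$.
\end{itemize}
By~\eqref{eq:monotone}, the restriction of $\sim_{R+j}$ to $R$ is a coarsening of $\sim_R$. Therefore
\[
\phi(R+j)\le\phi(R)+\mathbf 1[j\text{ is new for }R]-\mathbf 1[j\text{ merges }R].
\]
Let $\nu_s$ and $\mu_s$ be the probabilities that an independent uniform $j\in S$ is new for $R_s\cap S$ and merges $R_s\cap S$, respectively. Since $j_{s+1}$ lies in $S$ with probability $\omega$,
\begin{equation}\label{eq:step}
\phi_{s+1}\le\phi_s+\omega(\nu_s-\mu_s).
\end{equation}

\emph{New players are rare.} Consider the positions $i\le s+1$ with $j_i\in S$. Call such a position solitary if no other such position holds a player with the same view in $R_{s+1}\cap S$. There are at most $\phi(R_{s+1}\cap S)$ solitary positions. Position $s+1$ is solitary with probability $\omega\nu_s$, and by symmetry so is every other position. Hence $(s+1)\,\omega\nu_s\le\phi_{s+1}$, and
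\begin{equation}\label{eq:new}
\omega\sum_{s=r}^{4r-1}\nu_s\ \le\ \frac1r\sum_{s=r+1}^{4r}\phi_s\ =\ 3\Phi .
\end{equation}

\emph{Merges are rare.} Some $s_0\in\{r+1,\dots,2r\}$ has $\phi_{s_0}\le3\Phi$. Sum~\eqref{eq:step} over $s_0\le s\le4r-1$, and use $\phi_{4r}\ge0$ and~\eqref{eq:new}. This gives
\begin{equation}\label{eq:merge}
\omega\sum_{s=2r}^{4r-1}\mu_s\ \le\ 6\Phi .
\end{equation}

\emph{Each player defines a labeling.} Fix $j\in S$, and write $O'_u=O_u\cap S$. If $j$ is new for $O'_u$, leave the plane $u$ without a label. Otherwise choose $l(u)\in O'_u$ with $l(u)\sim_{O'_u+j}j$, and give $u$ its label from the strategy of $l(u)$.

Let $u,v$ be nonparallel planes that both have labels, and put $O=O'_u\cup O'_v$. By~\eqref{eq:monotone},
\[
l(u)\sim_{O+j}j\sim_{O+j}l(v).
\]
If $j$ does not merge $O$, it follows that $l(u)\sim_Ol(v)$. Every member of $O$ knows the line $u\cap v$, so the two labels then agree on that line. Thus the pair $u,v$ can be broken only if $j$ is new for $O'_u$, is new for $O'_v$, or merges $O$.

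\emph{Averaging.} Choose $j\in S$ and a pair of nonparallel planes uniformly and independently. Given their directions, the two planes are independent. By~\eqref{eq:types}, the law of each type is at most $2\mathcal P$ pointwise, and their joint law is at most $4\,\mathcal P\times\mathcal P$.

Under $\mathcal P$, the owner set is distributed as $R_s$ with $s$ uniform on $\{r,\dots,2r-1\}$. Under $\mathcal P\times\mathcal P$, the union of the two owner sets is distributed as $R_s$, where $s$ is the sum of the two lengths. This sum lies in $\{2r,\dots,4r-2\}$ and takes each value with probability at most $1/r$. Theorem~\ref{thm:cube} applies to the labeling defined by each $j$. Together with~\eqref{eq:new} and~\eqref{eq:merge}, it gives
\[
\frac1{48}\ \le\ \Pr[\text{the pair is broken}]\ \le\ 2\cdot\frac2r\sum_{s=r}^{2r-1}\nu_s+\frac4r\sum_{s=2r}^{4r-2}\mu_s\ \le\ \frac{36\,\Phi}{\omega r}. \qedhere
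\]
\end{proof}

\subsection{From Views to Sets}

We now build records whose intersection shrinks exponentially with the average number of distinct views.

\begin{theorem}\label{thm:reduction}
Let $C=12\cdot6913\,A$. Fix $k\ge1$ and $0<b_2<b_1<1$. For all large $m$, a 3-CNF formula $\psi$ with $m$ clauses can be converted in time $n\,m^{O(1)}$ into $k$ tables of at most $n=2^{\lceil Cm/(\rho k)\rceil}$ subsets of $[D]$, with $D=O(m)$, so that:
\begin{itemize}
\item if $\psi$ is satisfiable, some tuple has an intersection of size at least $b_1D$;
\item if $\psi$ is unsatisfiable, every tuple has an intersection of size at most $b_2D$.
\end{itemize}
\end{theorem}

\begin{proof}
Take $r=\lceil6912/\rho\rceil\le6913/\rho$. By~\eqref{eq:strategy}, each player has at most $n$ strategies, and they can be listed in time $n\,m^{O(1)}$. If some player has none, then $\psi$ is unsatisfiable, and we output tables that contain only the empty set.

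Pad all views with zeros to a common length of $O(m)$ bits. Encode them by Fact~\ref{fact:code}, with $\eta=(b_2-b_2^2)/(2^kk^2)$ and with $B$ so large that $1-1/B\ge b_1$. Let $t\ge1$ be the largest integer with $(1-1/B)^t\ge b_1$. Since $2t\ge t+1$,
\begin{equation}\label{eq:t}
b_1\le(1-1/B)^t\le\sqrt{b_1}.
\end{equation}

Regard $\mathcal T$ as the uniform distribution on a multiset of $3rk^{4r}$ groups. The universe is $[\ell]\times(\mathcal T\times[B])^t$, which has size $D=O(m)$. Table $j$ has one record for each strategy of player $j$. This record contains the element $\big(i,(T_1,c_1),\dots,(T_t,c_t)\big)$ exactly when
\[
\mathrm{Enc}(\text{view of }j\text{ in }T_\tau)_i\ne c_\tau\qquad\text{for every }\tau\text{ with }j\in T_\tau .
\]

Fix one strategy for each player. Let $\phi^{(i)}(R)$ be the number of distinct symbols in position $i$ among the encoded views in $R$. For a uniform element of the universe, the $t$ pairs $(T_\tau,c_\tau)$ are independent. Hence the corresponding records satisfy
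\begin{equation}\label{eq:intersection}
\frac{|x_1\cap\dots\cap x_k|}{D}=\E_{i\in[\ell]}\Big(1-\frac{\E_{R\sim\mathcal T}\,\phi^{(i)}(R)}{B}\Big)^t .
\end{equation}
If $\psi$ is satisfiable, there are strategies for which every $\phi^{(i)}(R)$ equals one. Then~\eqref{eq:intersection} is at least $b_1$, by~\eqref{eq:t}.

Suppose that $\psi$ is unsatisfiable. Theorem~\ref{thm:views} with $S=[k]$ gives $\Phi\ge r/1728\ge4/\rho$. There are at most $2^kk^2$ choices of a group and two of its members. So, for all but a $b_2-b_2^2$ fraction of the positions $i$, we have $\phi^{(i)}(R)=\phi(R)$ for every $R$. At these positions, Bernoulli's inequality and~\eqref{eq:t} bound the term in~\eqref{eq:intersection} by
\[
(1-\Phi/B)^t\le(1-1/B)^{t\Phi}\le b_1^{\Phi/2}\le b_1^{2/\rho}=b_2^2 .
\]
The remaining positions contribute at most $b_2-b_2^2$ to the average, so~\eqref{eq:intersection} is at most $b_2$.
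\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bound was proved in Section~\ref{sec:alsh}. For the lower bound take $q=[D]$, so that the three measures coincide. Consider an algorithm with running time $n^\alpha D^{O(1)}$.

First, $\alpha\ge1$. Indeed, let the first table hide one copy of $[D]$ among $n-1$ empty records, and let the other tables contain $[D]$. Finding the hidden record takes $\Omega(n)$ probes.

Second, run the algorithm on the tables of Theorem~\ref{thm:reduction}, for which $D=O(\log n)$, and check its answer. This decides $\psi$ in time $2^{\alpha Cm/(\rho k)}m^{O(1)}$. ETH therefore forces $\rho k\le\alpha C/\beta$. Adding the two inequalities gives $1+\rho k\le\alpha(1+C/\beta)$, and we take $\gamma=\beta/(\beta+C)$.
\end{proof}

For overlap and containment, the hardness does not come from unequal set sizes. The padding maps of Section~\ref{sec:alsh} give every record the size of the query and change neither measure.

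\section{Theoretical Comparisons}

\subsection{Hashing and the Best Possible Exponent}\label{sec:greedy}

The exponent obtained in~\cite{SL14} for pairs is $\log\frac{b_1}{2-b_1}\big/\log\frac{b_2}{2-b_2}$. Since $b^2\le b/(2-b)\le b$, it is within a factor of two of $\rho$. By Theorem~\ref{thm:main}, it too gives the correct order of the cost of each additional table.

The constant factor in that theorem cannot be removed, because partial enumeration beats hashing at high thresholds.

\begin{theorem}\label{thm:greedy}
For containment, $\displaystyle\alpha(k,b_1,b_2)\le2+\frac{1-b_1}{e\,(b_1-b_2)}\,k$.
\end{theorem}

\begin{proof}
Let $s$ be the least integer greater than $k(1-b_1)/(e(b_1-b_2))$. If $s\ge k$, search exhaustively. Otherwise try every set $I$ of $s$ tables and every choice of records from them. Let $Y$ be the set of query elements missing from at least one chosen record. From each other table, take a record that misses the fewest elements of $q\setminus Y$. Return the best tuple found. The time is $O(n^{s+1}D)$.

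Let $x_1^*,\dots,x_k^*$ have containment at least $b_1$, and put $Y_j=q\setminus x_j^*$. Consider the trial that uses these records on a uniformly random $I$. Its tuple misses at most $|Y|+\sum_{j\notin I}|Y_j\setminus Y|$ query elements. An element lying in exactly $d\ge1$ of the sets $Y_j$ contributes $1$ to this bound if it is in $Y$, and $d$ otherwise. The second case has probability at most $(1-s/k)^d$. So the expected contribution is at most $1+de^{-sd/k}\le1+k/(es)$. Some trial therefore misses at most a fraction $(1+k/(es))(1-b_1)<1-b_2$ of the query.
\end{proof}

For $b_1=0.99$ and $b_2=0.9$, this exponent is about $2+0.041k$, while hashing has about $1+0.095k$. Taking $b_1=1-\varepsilon^2$ and $b_2=1-\varepsilon$, and letting $k\to\infty$ and then $\varepsilon\to0$, shows that Theorem~\ref{thm:main} requires $\gamma\le1/e$.

\subsection{Earlier Bounds for Parameterized Approximation}\label{sec:csp}

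A binary constraint satisfaction problem (2-CSP) has $k$ variables with at most $n$ values each. We allow one constraint for every pair of variables. In a satisfiable instance, one can satisfy a $1/\kappa$ fraction of the constraints by splitting the variables into groups of size $\Theta(1+k/\kappa)$ and solving each group exhaustively. Theorem~\ref{thm:views} shows that the resulting exponent has the optimal order.

\begin{corollary}\label{cor:csp}
Assume ETH. There is a $\gamma'>0$ such that the following holds for all $k$ and $\kappa\ge1$ with $\gamma'k/\kappa\ge2$. No algorithm with running time $O(n^{\gamma'k/\kappa})$ distinguishes satisfiable $k$-variable 2-CSPs from those in which every assignment satisfies less than a $1/\kappa$ fraction of the constraints.
\end{corollary}

\begin{proof}
Take $r=\lceil6912\kappa\rceil$. As before, we may assume that every player has a strategy. The variables are the players, their values are their strategies, and the constraint on $j,l$ is $j\sim_{\{j,l\}}l$. The instance is satisfiable if $\psi$ is.

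Suppose that $\psi$ is unsatisfiable, and fix an assignment. Suppose that the graph of satisfied constraints has a subgraph on $S$ with minimum degree $\Delta$. Order the players by their first appearance in $j_1,j_2,\dots$. By~\eqref{eq:monotone}, the earliest member of any class in $R_s\cap S$ precedes all of its neighbors in $S$. A given player does so with probability at most $1/(\Delta+1)$. Hence $\Phi\le|S|/(\Delta+1)$, and Theorem~\ref{thm:views} gives $\Delta<1728k/r$. Repeatedly deleting a vertex of minimum degree shows that the number of satisfied constraints is less than
\[
\frac{1728k^2}{r}\le\frac{k^2}{4\kappa}\le\frac1\kappa\binom k2 .
\]

By~\eqref{eq:strategy} we may take $n=2^{\lceil C\kappa m/k\rceil}$, and the instance is built in time $n^2m^{O(1)}$. With $\gamma'=\min\{1,\beta/(2C)\}$, the assumed algorithm would decide $\psi$ in time $2^{\beta m/2}m^{O(1)}$.
\end{proof}

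In particular, ETH rules out an $o(k)$-approximation in time $f(k)n^{O(1)}$. Dinur and Manurangsi~\cite{DM} ruled out a factor of $k^{1-o(1)}$ in this time under Gap-ETH. For constant $\kappa$, the corollary gives the $n^{\Omega(k)}$ bound asked for in~\cite[Section 2.3]{GLRSW}. Our instances have $\binom k2$ constraints, whereas theirs have $O(k)$, and we make no claim about the sparse case.

\section{Conclusion and Future Work}

Under ETH, multiway search for resemblance, overlap or containment has time exponent $\Theta(1+\rho k)$, uniformly in the number of tables and in the thresholds. The quantity used to compare hashing schemes therefore measures the difficulty of the problem itself.

\medskip
\noindent\textbf{Future work}: Our constant $\gamma$ is very small, and the best coefficient of $k$ is unknown. It is also open whether the same bound holds when the $k$ records must be distinct members of a single table, as in frequent itemset mining. Our reduction relies on having one record for each player. Finally, the argument does not reach ordinary pairwise search, where a reduction must distinguish between linear and quadratic total time.

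\end{document}
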